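# All spherical superharmonic priors give Bayes minimax estimators of a location vector when $F(t)/f(t)$ is nonincreasing

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X\in\mathbb R^p$, $p\ge3$, have a known spherically symmetric density $f(\|x-\theta\|^2)$ with covariance matrix $\sigma^2I_p$, and let $F(t)=\frac12\int_t^\infty f(u)\,du$. We study the generalized Bayes estimator of $\theta$ under quadratic loss. When $F(t)/f(t)$ is nonincreasing, we prove that it is minimax for every spherically symmetric superharmonic prior $\pi$. Fourdrinier, Mezoued and Strawderman (2012) reached this conclusion for unimodal densities in the Berger class, $F/f\ge c>0$, under a differential inequality which forces at least $\pi^{3/2}$ to be superharmonic. None of these restrictions is needed. For any density in the Berger class, with no monotonicity assumption, we prove minimaxity when $\pi$ is spherically symmetric and $\pi^{\sigma^2/c}$ is superharmonic. Two counterexamples delimit the first result. It fails in every dimension if the prior need not be spherically symmetric, and it fails in high dimensions if $F(t)/f(t)$ is nondecreasing instead.

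**AMS 2000 subject classifications:** Primary 62C10, 62C20; secondary 31B05.

**Keywords and phrases:** Bayes estimators, minimax estimators, spherically symmetric distributions, quadratic loss, superharmonic priors, Berger class.

**Contents**

1. Introduction
2. The Bayes estimator and its risk
3. Minimaxity for nonincreasing $F(t)/f(t)$
4. The case of a general density in the Berger class
5. Illustrations of Theorem 3.1
6. Illustrations of Theorem 4.1
7. Concluding remarks

Appendix A: Comparison inequalities

## 1. Introduction

We observe a random vector $X$ in $\mathbb R^p$, $p\ge 3$, with density

$$f(\|x-\theta\|^2),\tag{1.1}$$

where $f$ is known and $\sigma^2=E_0\|X\|^2/p<\infty$. The location $\theta$ is to be estimated under the loss

$$\|\delta-\theta\|^2.\tag{1.2}$$

The estimator $X$ is minimax with constant risk. Hence the generalized Bayes estimator $\delta_\pi$ for a prior density $\pi$ is minimax exactly when its risk nowhere exceeds that of $X$. For the normal distribution, Stein [12] showed that superharmonicity of $\pi$ suffices. We ask for which other densities the same condition suffices.

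Known answers are largely expressed through

$$F(t)=\frac12\int_t^\infty f(u)\,du\tag{1.3}$$

and the class of Berger [3], defined by $F\ge cf$ for some $c>0$. Surveys are given in [4] and [9, Chapter 5]. Some results concern particular priors. Maruyama [10] and Fourdrinier, Kortbi and Strawderman [5] treat sampling densities and priors that are both normal mixtures. Maruyama and Takemura [11] treat the harmonic prior $\|\theta\|^{2-p}$ under conditions on $f$. Fourdrinier, Mezoued and Strawderman [7] treat power priors $\|\theta\|^{-2k}$, for which they can go outside the Berger class.

For general spherically symmetric priors, the closest results are those of [8] and [6]. Fourdrinier and Strawderman [8] prove minimaxity when $\pi$ is superharmonic with nondecreasing Laplacian, $f'/f$ is nondecreasing and $\sigma^2\le2c$. In that case $F/f$ is nondecreasing. The nonincreasing case is the subject of the main theorem of Fourdrinier, Mezoued and Strawderman [6, Theorem 3.1]. Besides smoothness, they assume that (1.1) is unimodal, that $c=\lim_{t\to\infty}F(t)/f(t)>0$, and that

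$$\frac{F^2(0)}{f^2(0)}\,\frac{\|\nabla\pi\|^2}{\pi}+2c^2\Delta\pi\le0.\tag{1.4}$$

Inequality (1.4) says that $\pi^\alpha$ is superharmonic for $\alpha=1+F^2(0)/(2c^2f^2(0))\ge3/2$. It is thus stronger than Stein's condition even for the normal distribution.

Our main result, Theorem 3.1, is that for nonincreasing $F/f$ and spherically symmetric $\pi$, Inequality (1.4) can be replaced by

$$\Delta\pi\le0.\tag{1.5}$$

Unimodality, smoothness and membership in the Berger class are also dropped. The theorem therefore covers, for example, the uniform distribution on a ball and $f(t)\propto\exp(-t^j)$ with $j>1$. Our second result, Theorem 4.1, applies to every density in the Berger class with finite variance. For spherically symmetric priors it gives the sufficient condition

$$(\sigma^2-c)\frac{\|\nabla\pi\|^2}{\pi}+c\,\Delta\pi\le0,\tag{1.6}$$

which is weaker than the conditions of both theorems of [6].

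We start from the usual risk identity (see [3] and [4, Lemmas 3.2 and 3.4]). As in [8], we retain the product of the gradients of the two marginals, a term which [6] discards. Outside the Berger class, however, the risk identity cannot be reduced to a pointwise inequality by means of $F\ge cf$. We instead write $\|\delta_\pi(x)-x\|^2$ as a positive mixture of functions generated by a Bernoulli differential equation, and bound the contribution of each function to the risk.

Section 2 describes the estimator and its risk. Sections 3 and 4 contain the two theorems. Sections 5 and 6 give examples, and counterexamples showing that neither the symmetry of the prior nor the condition on $F/f$ can be deleted from Theorem 3.1. Section 7 concludes, and the Appendix proves the inequalities comparing $f$ with $F$.

## 2. The Bayes estimator and its risk

Put $Z=X-\theta$ and $R=\|Z\|$, and let $U$ be uniform on the unit sphere. Replacing $X$ by $X/\sigma$ divides $F/f$ by $\sigma^2$ and preserves superharmonicity of the prior. **We therefore take $\sigma=1$ in this section, in the proofs of Sections 3 and 4, and in the Appendix.** Thus $ER^2=p$.

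Since $F(\|z\|^2)=\int_{\|z\|}^\infty sf(s^2)\,ds$, Fubini's theorem gives, for $u\ge0$,

$$\int u(z)F(\|z\|^2)\,dz=E\Big[\frac{R^2}{p}\operatorname*{Ave}_{\|z\|\le R}u(z)\Big].\tag{2.1}$$

In particular $F(\|z\|^2)$ is the density of a random vector $Z^*$. Its weak gradient is $-zf(\|z\|^2)$. For $\|y\|=a$ define

$$S_a(r)=P(\|y+Z\|\le r),\qquad B_a(r)=P(\|y+Z^*\|\le r).$$

The density of $B_a$ is $b_a(r)=\int_{\|x\|=r}F(\|x-y\|^2)\,dA(x)$, where $dA$ is surface measure.

By a *spherical superharmonic prior* we mean a superharmonic function $\pi:\mathbb R^p\to(0,\infty]$, not identically infinite, which depends only on $\|\theta\|$. No smoothness is assumed. We use the following classical facts (see [2]).

- Such a function is a concave nondecreasing function of $\|\theta\|^{2-p}$. It is therefore finite and locally Lipschitz off the origin, with $-(p-2)\pi\le\theta\cdot\nabla\pi\le0$.
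- Its averages over spheres with a fixed center are nonincreasing in the radius.
- It has the Riesz representation
$$\pi(\theta)=\pi_\infty+\frac1{p-2}\int\|\theta-y\|^{2-p}\,\nu(dy),$$
where $\pi_\infty\ge0$ and the rotation invariant measure $\nu$ is a positive multiple of $-\Delta\pi$.

The marginals $m(x)=E\pi(x+Z)$ and $M(x)=E\pi(x+Z^*)$ are positive and at most $\pi(x)$. We regard them as functions of $r=\|x\|$. Apart from the constant $\pi_\infty$, they are the potentials of the convolutions of $\nu$ with the laws of $Z$ and $Z^*$. Newton's theorem for rotation invariant measures gives

$$m'(r)=-r^{1-p}n(r),\qquad M'(r)=-r^{1-p}N(r),\tag{2.2}$$

where

$$n(r)=\int S_{\|y\|}(r)\,\nu(dy),\qquad N(r)=\int B_{\|y\|}(r)\,\nu(dy).$$

The function $N$ is locally absolutely continuous, with $N'(r)=\int b_{\|y\|}(r)\,\nu(dy)$. Here and below, relations involving derivatives hold almost everywhere.

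We have $m(x)(\delta_\pi(x)-x)=E[Z\pi(x+Z)]=\nabla M(x)$. Thus $\delta_\pi(x)=x+g(x)$, where

$$g(x)=-\gamma(r)\frac xr,\qquad\gamma(r)=\frac{r^{1-p}N(r)}{m(r)}.\tag{2.3}$$

Set

$$\varphi(r)=r\gamma(r),\qquad K(r)=\gamma'(r)+\frac{p-1}{r}\gamma(r),\qquad\xi(r)=\min(1,r^2/p).$$

Then $K=-\operatorname{div}g$ off the origin. Both $\gamma$ and $K$ vanish on the initial interval, possibly empty, where $N=0$. Where $N>0$, Equations (2.2) and (2.3) give

$$r^2K=\varphi\,(p\eta+\kappa\varphi),\qquad\text{with}\quad\eta=\frac{rN'}{pN}\ge0,\quad\kappa=\frac nN\ge0.\tag{2.4}$$

The first lemma bounds the amount of shrinkage. It always applies with $\alpha=1$.

**Lemma 2.1.** *Let $\pi$ be a spherical superharmonic prior such that $\pi^\alpha$ is superharmonic, $\alpha\ge1$, and put $\beta=(p-2)/\alpha$. Then*

$$0\le\varphi\le\beta\xi\qquad\text{and}\qquad(p-\beta)M\le(p-\varphi)m.\tag{2.5}$$

*Proof.* For $\|x\|=r$ and $s\neq r$, let $\mathcal S(r,s)$ and $\mathcal A(r,s)$ be the averages of $\pi$ over the sphere and the ball with center $x$ and radius $s$. Then $\mathcal A\ge\mathcal S$. Put $Q(r,s)=-E[s\,x\cdot U\,\pi(x+sU)]$.

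Superharmonicity of $\pi^\alpha$ gives $\theta\cdot\nabla\pi\ge-\beta\pi$, that is, $\operatorname{div}(\theta\pi(\theta))\ge(p-\beta)\pi(\theta)$. The field $\theta\pi(\theta)$ is $O(\|\theta\|^{3-p})$ at the origin, so the divergence theorem applies to it on the ball. We obtain

$$Q\le s^2\mathcal S-(p-\beta)\frac{s^2}{p}\mathcal A\le\frac\beta p\,s^2\mathcal S.\tag{2.6}$$

With $U'$ an independent copy of $U$,

$$\mathcal S=E\pi(rU'+sU),\qquad Q=-rs\,E[U'\cdot U\,\pi(rU'+sU)].$$

Both are symmetric in $(r,s)$, so (2.6) improves to $Q\le(\beta/p)\min(r^2,s^2)\,\mathcal S$.

Now $m\varphi=EQ(r,R)$ and $m=E\mathcal S(r,R)$, and $\mathcal S(r,\cdot)$ is nonincreasing. The covariance inequality yields

$$m\varphi\le\frac\beta p\,E[\min(r^2,R^2)]\,m\le\beta\xi m.$$

In the same way, the first inequality of (2.6), together with (2.1), gives $m\varphi\le pm-(p-\beta)M$. □

**Lemma 2.2.** *For a spherical superharmonic prior, the risk difference $D(\theta)$ between $\delta_\pi$ and $X$ is finite. With $a=\|\theta\|$,*

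$$D(\theta)=\int_0^\infty\gamma^2\,dS_a-2\int_0^\infty K\,dB_a.\tag{2.7}$$

*Proof.* By Lemma 2.1, $g$ is bounded. Also $K\ge0$ and $\int_0^rs^{p-1}K(s)\,ds=r^{p-1}\gamma(r)$. Hence $g$ is weakly differentiable on $\mathbb R^p$, with divergence $-K$. Conditioning on $R$, and using the divergence theorem and (2.1), we get

$$E[Z\cdot g(\theta+Z)]=\int\operatorname{div}g(\theta+z)\,F(\|z\|^2)\,dz.\tag{2.8}$$

Substitute this in $D(\theta)=E[\|g(\theta+Z)\|^2+2Z\cdot g(\theta+Z)]$. □

The next lemma will provide lower bounds for $\eta$. It holds for every $f$.

**Lemma 2.3.** *Let $\|y\|=a$ and $r\ne a$.*

*(i) The function $b_a(r)/r^{(p-1)/2}$ is nondecreasing on $(0,a)$. In particular, $rb_a\ge(p+1)B_a/2$ there.*

*(ii) $rb_a(r)\ge pB_a(r)-E[R^2;\|y+Z\|\le r]$.*

*(iii) For $r>a$, we have $rb_a\ge p(B_a-S_a)$ and $rb_a\ge pB_a-r\sqrt p\,S_a$.*

*Proof.* (i) Let $u$ be the cosine of the angle between $x$ and $y$, and substitute $v=r(1-u)$ in the integral defining $b_a$. Up to a constant factor, $b_a(r)/r^{(p-1)/2}$ becomes

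$$\int_0^{2r}F\big((a-r)^2+2av\big)\,v^{(p-3)/2}\,(2-v/r)^{(p-3)/2}\,dv.$$

For $r<a$, both the range of integration and the integrand are nondecreasing in $r$.

(ii) The divergence theorem for the field $xF(\|x-y\|^2)$ on $\|x\|\le r$ gives

$$rb_a(r)=pB_a(r)-E[Z\cdot(y+Z);\|y+Z\|\le r].\tag{2.9}$$

Given $R$, the event in (2.9) has the form $\{Z\cdot y\le\text{constant}\}$. Hence $E[Z\cdot y;\|y+Z\|\le r]\le0$, and (ii) follows.

(iii) For $r>a$, the probability $P(\|y+sU\|\le r)$ is nonincreasing in $s$, because the ball is convex and contains $y$. The covariance inequality gives

$$E[R^2;\|y+Z\|\le r]\le pS_a(r),\qquad E[R;\|y+Z\|\le r]\le\sqrt p\,S_a(r).$$

Use the first bound in (ii). Use the second in (2.9), where $Z\cdot(y+Z)\le rR$. □

## 3. Minimaxity for nonincreasing $F(t)/f(t)$

We say that $F/f$ is nonincreasing if $f/F$ is nondecreasing on the interval $\{t>0:F(t)>0\}$. This allows $f$ to have bounded support or to vanish near the origin. Since $(\log F)'=-f/(2F)$, the function $F$ is then bounded and decays at least exponentially. Consequently $R$ and $\|Z^*\|$ have finite exponential moments of every order.

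**Theorem 3.1.** *Let $p\ge3$, and let $X$ have density (1.1) with $F/f$ nonincreasing. Then, under the loss (1.2), the Bayes estimator $\delta_\pi(X)=X+g(X)$ is minimax for every spherical superharmonic prior $\pi$. It dominates $X$ unless $\pi$ is constant.*

*More precisely, $\|g\|^2+\sigma^2\operatorname{div}g\le0$ almost everywhere and, for every $\theta$,*

$$D(\theta)\le\frac{8}{p^2\sigma^2}\int\big\{\|g(x)\|^2+\sigma^2\operatorname{div}g(x)\big\}F(\|x-\theta\|^2)\,dx.\tag{3.1}$$

*Proof.* We may assume that $\pi$ is not constant. Then $\{N>0\}=(r_0,\infty)$ for some $r_0\ge0$.

*Step 1: a differential inequality.* By Lemma A.1, $rb_a\ge p(B_a-S_a)$ for all $a$ and $r$. We also have

$$rb_a\ge\frac p2(1-\xi)B_a\qquad(r\neq a).$$

For $r<a$ this follows from Lemma 2.3(i). For $r>a$, Lemma A.1 gives $S_a\le B_a$, so Lemma 2.3(iii) gives $rb_a\ge p(1-r/\sqrt p)_+B_a$. It remains to note that $(1-r/\sqrt p)_+\ge(1-\xi)/2$.

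Integrating these two inequalities with respect to $\nu$ yields

$$\eta+\kappa\ge1,\qquad\eta\ge1-e,\qquad\text{where}\quad e(r)=\frac{1+\xi(r)}2.$$

Since $\varphi<p$, we get

$$p\eta+\kappa\varphi\ge\varphi+\eta(p-\varphi)\ge\varphi+(1-e)(p-\varphi).$$

Define $\mu$ by $r^2\mu=r^2K-\varphi^2-(1-e)\varphi(p-\varphi)$. By (2.4),

$$0\le\mu\le K-\gamma^2.\tag{3.2}$$

This proves the pointwise assertion of the theorem. As $r\varphi'=r^2K-(p-2)\varphi$, the definition of $\mu$ can be rewritten as

$$r\varphi'=\varphi\{2-e(p-\varphi)\}+r^2\mu.\tag{3.3}$$

*Step 2: a mixture representation of $\gamma^2$.* Put

$$L(r)=\exp\int_1^r\frac{2-pe(s)}s\,ds,\qquad W(r)=\int_r^\infty\frac{e(s)L(s)}s\,ds.$$

For $r\ge\sqrt p$, $L(r)$ is proportional to $r^{2-p}$. Thus $W$ is finite and tends to zero at infinity. For any constant $C_0\ge0$, the function $u=L/(C_0+W)$ solves the Bernoulli equation

$$ru'=u\{2-e(p-u)\}.\tag{3.4}$$

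The function $(1+\xi)(p-(p-2)\xi)$ is concave in $\xi\in[0,1]$, with end values $p$ and $4$. Hence

$$\frac{ru'}u\le\frac{(4-p)_+}2\le\frac12\qquad\text{wherever }u\le(p-2)\xi.\tag{3.5}$$

On $(r_0,\infty)$ define $C=L/\varphi-W$. By (3.3),

$$C'=-\frac{rL\mu}{\varphi^2}\le0.\tag{3.6}$$

Since $C\ge-W$ and $W(\infty)=0$, it follows that $C\ge0$.

Moreover $C(r_0+)=\infty$. If $r_0>0$, this holds because $\varphi(r_0)=0$. If $r_0=0$ and $C_0=C(0+)$ were finite, then $u=L/(C_0+W)$ would satisfy $u\le\varphi\le(p-2)\xi\le r^2$. But (3.5) would give $u(r)\ge u(1)\sqrt r$ for $r<1$, a contradiction.

For $r\ge\rho>r_0$ let $u_\rho(r)=L(r)/(C(\rho)+W(r))$. Then $u_\rho(\rho)=\varphi(\rho)$ and, since $C$ is nonincreasing,

$$0<u_\rho(r)\le\varphi(r)\le(p-2)\xi(r).\tag{3.7}$$

For fixed $r$, the function $\rho\mapsto u_\rho(r)^2$ is locally absolutely continuous. It rises from $0$ to $\varphi(r)^2$ as $\rho$ runs from $r_0$ to $r$, and its derivative is $-2C'(\rho)u_\rho(r)^3/L(r)$. Using (3.6), we obtain

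$$\gamma(r)^2=\int_{r_0}^r2\gamma(\rho)\mu(\rho)\Psi_\rho(r)\,d\rho,\qquad\Psi_\rho(r)=\frac{u_\rho(r)^3}{\varphi(\rho)^3}\,\frac{\rho^2L(\rho)}{r^2L(r)}.\tag{3.8}$$

*Step 3: the contribution of one $\Psi_\rho$.* We check the hypotheses of Lemma A.3. Clearly $\Psi_\rho(\rho)=1$. Writing $u=u_\rho$, Equation (3.4) gives

$$\lambda:=\frac{r\Psi_\rho'}{\Psi_\rho}=2-p-p\xi+\frac32(1+\xi)u.$$

By (3.7),

$$0\le\tfrac32(1+\xi)u\le3(p-2)\xi\le p-2+2p\xi.$$

Therefore $2-p-p\xi\le\lambda\le p\xi$. Next,

$$r\lambda'=r\xi'\Big(\frac32u-p\Big)+\frac32(1+\xi)\,ru'.$$

The first term is at most $p\xi$, because $0\le r\xi'\le2\xi$ and $u\le p$. By (3.5) and (3.7), the second is nonpositive for $p\ge4$ and at most $3\xi/2$ for $p=3$. Thus $r\lambda'\le2p\xi$.

Lemma A.3 now applies. Combined with $\gamma(\rho)\le(p-2)\xi(\rho)/\rho$, it gives

$$\gamma(\rho)\int_\rho^\infty\Psi_\rho\,(dS_a-2\,dB_a)\le\Big(1-\frac4{p^2}\Big)b_a(\rho).\tag{3.9}$$

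*Step 4: conclusion.* The integrand in (3.8) is nonnegative and $\gamma$ is bounded, so Fubini's theorem applies. From (3.8), (3.9) and (3.2),

$$\int\gamma^2\,(dS_a-2\,dB_a)\le2\Big(1-\frac4{p^2}\Big)\int\mu\,dB_a\le2\Big(1-\frac4{p^2}\Big)\int(K-\gamma^2)\,dB_a.$$

By (2.7), $D(\theta)$ equals the left-hand side minus $2\int(K-\gamma^2)\,dB_a$. Hence

$$D(\theta)\le-\frac8{p^2}\int(K-\gamma^2)\,dB_a\le0,$$

which is (3.1).

Finally, $\gamma\not\equiv0$, so (3.8) and (3.2) show that $K>\gamma^2$ on a set of positive measure. As $F$ is positive near $0$, the last bound is strictly negative when $a$ is a density point of that set. □

## 4. The case of a general density in the Berger class

We now make no monotonicity assumption and suppose only that $F\ge cf$ with $c>0$. Integration over $\mathbb R^p$ shows that $c\le\sigma^2$.

**Theorem 4.1.** *Let $p\ge3$, and let $X$ have density (1.1) with $\sigma^2<\infty$ and $F\ge cf$ for some $c>0$. Let $\pi$ be a spherical superharmonic prior. Under the loss (1.2), $\delta_\pi$ is minimax in each of the following cases.*

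*(i) $\pi^\alpha$ is superharmonic for some $\alpha\ge1$ such that*

$$\alpha+\frac{(\alpha-2)_+^2}{\alpha}\ge\frac{\sigma^2}c.\tag{4.1}$$

*In particular, it suffices that $\pi^{\sigma^2/c}$ be superharmonic.*

*(ii) $\sigma^2\le2c$, and $-\Delta\pi$ is the sum of a nonincreasing function of $\|\theta\|$ and a point mass, possibly zero, at the origin.*

*Proof.* Since $K\ge0$, Lemma 2.2 gives $D(\theta)\le\int(\gamma^2-2cK)\,dS_a$. By (2.4), it is enough to show that, where $N>0$,

$$T:=\frac K{\gamma^2}=\frac{p\eta}\varphi+\kappa\ge\frac1{2c}.$$

(i) Parts (i) and (iii) of Lemma 2.3 give $2rb_a/p+S_a\ge B_a$ for $r\ne a$. Hence $2\eta+\kappa\ge1$. By Lemma 2.1, $\varphi\le p/\alpha$. If $\alpha\le2$, it follows that

$$T\ge\alpha\eta+\kappa\ge\frac\alpha2(2\eta+\kappa)\ge\frac\alpha2.$$

Now let $\alpha>2$. Superharmonicity of $\pi^\alpha$ implies $-\Delta\pi\ge(\alpha-1)\|\nabla\pi\|^2/\pi$ as measures. Off the origin this follows by mollifying $\pi^\alpha$ and using the chain rule, and the mass of $-\Delta\pi$ at the origin is nonnegative. Convolving with the density of $Z^*$ and applying the Cauchy–Schwarz inequality gives

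$$r^{1-p}N'=-\Delta M\ge(\alpha-1)\frac{\|\nabla M\|^2}M.$$

By (2.2), (2.3) and (2.5), this implies

$$\frac{p\eta}\varphi\ge(\alpha-1)\frac mM\ge(\alpha-1)\frac{p-\beta}{p-\varphi}\ge\frac{(\alpha-1)^2}\alpha\,\frac p{p-\varphi}.$$

Using $\kappa\ge1-2\eta$ and $\varphi\le p/\alpha<p/2$, we obtain

$$T\ge1+\frac{p\eta}\varphi\Big(1-\frac{2\varphi}p\Big)\ge1+\frac{(\alpha-1)^2}\alpha\,\frac{p-2\varphi}{p-\varphi}\ge1+\frac{(\alpha-1)(\alpha-2)}\alpha.$$

In both ranges of $\alpha$, therefore, $2T$ is at least the left-hand side of (4.1).

(ii) Apart from its mass at the origin, $\nu$ is a mixture of uniform measures on centered balls. The volume common to two balls is nonincreasing in the distance between their centers. Hence $k(z)=\nu\{y:\|y+z\|\le r\}$ is nonincreasing in $\|z\|$. Integrate Lemma 2.3(ii) with respect to $\nu$ and apply the covariance inequality:

$$rN'\ge pN-E[R^2k(Z)]\ge p(N-n).$$

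Thus $T\ge\eta+\kappa\ge1\ge1/(2c)$. □

**Remark 4.1.** For smooth priors, superharmonicity of $\pi^{\sigma^2/c}$ is Inequality (1.6). The hypotheses of Theorems 3.1 and 4.1 of [6] each imply

$$A\,\frac{\|\nabla\pi\|^2}{\pi}+2c^2\Delta\pi\le0,$$

with $A=F^2(0)/f^2(0)$ and $A=E[F^2(R^2)/f^2(R^2)]$ respectively. In both settings $E[F(R^2)/f(R^2)]=\sigma^2$, so $A\ge\sigma^4$ and

$$\frac A{2c^2}\ge\frac{\sigma^2}c-\frac12>\frac{\sigma^2-c}c.$$

Part (i) therefore contains both theorems, and it does not need the superharmonic majorant of $\|\nabla\pi\|^2/\pi$ required in the second. Part (ii) is the theorem of [8] with the monotonicity of $f'/f$ removed.

## 5. Illustrations of Theorem 3.1

### 5.1. Sampling densities

The formula

$$\frac{F(t)}{f(t)}=\frac12\int_0^\infty\frac{f(t+u)}{f(t)}\,du$$

shows that $F/f$ is nonincreasing whenever $f$ is log-concave in $t$. Theorem 3.1 covers the four examples of [6, Section 5.1]. It also covers the following densities, to which the theorems of [6] do not apply.

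**Example 1.** Let $f(t)\propto\exp(-t^j)$ with $j>1$. Then $F(t)/f(t)\to0$, so the density is outside the Berger class.

**Example 2.** Let $f(t)\propto(1-t)^j$ on $(0,1)$, with $j>-1$. Then $F(t)/f(t)=(1-t)/(2j+2)$. The value $j=0$ gives the uniform distribution on the unit ball. For $j<0$ the density is unbounded near the boundary.

**Example 3.** Let $f(t)\propto t^je^{-t}$ with $j>0$, or let $X$ be uniform on a spherical shell. The generating function is log-concave, but the density is not unimodal.

### 5.2. Prior densities

The prior $(\|\theta\|^2+b)^{-k}$, $b\ge0$, is superharmonic for $0<k\le(p-2)/2$. Theorem 3.1 gives minimaxity on this whole range, for every density with nonincreasing $F/f$. Inequality (1.4) gives only

$$k\le\frac{p-2}{2+F^2(0)/(c^2f^2(0))}\le\frac{p-2}3.$$

The class of priors in Theorem 3.1 is closed under sums and minima. It includes $1+A\|\theta\|^{2-p}$ and $\min(A,\|\theta\|^{2-p})$ for $A>0$. These priors are harmonic and nonconstant on an open set, so they satisfy no inequality of the form (1.4).

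For the normal distribution, Stein's theorem needs no symmetry of the prior. The next result shows that symmetry cannot be omitted from Theorem 3.1, even for the densities considered in [6].

**Proposition 5.1.** *For every $p\ge3$ there exist a smooth decreasing $f$, with $F/f$ nonincreasing and bounded away from zero, and a smooth, bounded, positive superharmonic prior, not spherically symmetric, whose Bayes estimator is not minimax.*

*Proof.* First let $Z$ be uniform on the unit ball, so that $\sigma^2=1/(p+2)$. Take the harmonic polynomial $h(x)=\operatorname{Re}(x_1+ix_2)^k$ with an integer $k>p/2+3$. Let $\chi$ be smooth, compactly supported and equal to $1$ on $\|x\|\le3$.

Choose a smooth, radial, compactly supported function $w\ge|\Delta(\chi h)|$ which vanishes on $\|x\|\le2$. Its Newtonian potential $v$, normalized by $\Delta v=-w$, is bounded, and it is constant on $\|x\|\le2$. For small $\epsilon>0$, the prior

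$$\pi=1+\epsilon(\chi h+v)$$

is smooth, bounded, at least $1/2$ and superharmonic. It is harmonic on $\|x\|<2$.

On the unit ball, the mean value property gives $m=\pi$ and $\int F(\|x-\theta\|^2)\pi(\theta)\,d\theta=\sigma^2\pi(x)$. There we have $g=\sigma^2\nabla\log\pi$ and $\operatorname{div}g=-\sigma^2\|\nabla\log\pi\|^2$. Identity (2.8) holds for this smooth $g$, and so

$$D(0)=\epsilon^2\sigma^2\int\{\sigma^2f(\|z\|^2)-2F(\|z\|^2)\}\|\nabla h(z)\|^2\,dz+O(\epsilon^3).$$

The function $\|\nabla h\|^2$ is homogeneous of degree $2k-2$. By (2.1), the integral is a positive multiple of

$$\frac{ER^{2k-2}}{p+2}-\frac{2ER^{2k}}{2k-2+p}.$$

This is positive, since $R\le1$ and $k>p/2+3$. Fix $\epsilon$ such that $D(0)>0$.

Now take $f_j(t)\propto(1+e^{j(t-1)})^{-1}$. This function is smooth, decreasing and log-concave, and $F_j(t)/f_j(t)\to1/(2j)$ as $t\to\infty$. As $j\to\infty$, the corresponding densities converge to the uniform density in $L^1((1+\|z\|^2)\,dz)$. Since $\pi$ is bounded above and away from zero, the functions $g$ converge uniformly. Hence the risk differences at $0$ converge to $D(0)>0$. □

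## 6. Illustrations of Theorem 4.1

### 6.1. Sampling densities

For the multivariate Student distribution with $\ell>2$ degrees of freedom, $F(t)/f(t)=(t+\ell)/(p+\ell-2)$. Thus $\sigma^2/c=1+p/(\ell-2)$. By Theorem 4.1(i), the prior $(\|\theta\|^2+b)^{-k}$ gives a minimax estimator when

$$0<k\le\frac{(p-2)(\ell-2)}{2(p+\ell-2)}.$$

Theorem 4.1 of [6] requires $\ell>4$ and

$$k\le(p-2)\Big/\Big\{2+\frac{(p+\ell-2)(p+\ell-4)}{(\ell-2)(\ell-4)}\Big\}.$$

For $p=10$ and $\ell=6$ the two bounds are $8/7$ and $8/23$.

The inequality $F\ge cf$ is preserved by mixing. Our theorem therefore also applies to any finite mixture of Berger class densities with finite variance, although $F/f$ need not be monotone for such a mixture.

### 6.2. Prior densities

The prior $1+A\|\theta\|^{2-p}$ has $-\Delta\pi$ concentrated at the origin. By Theorem 4.1(ii), it gives a minimax estimator whenever $\sigma^2\le2c$. The next result shows that $2$ cannot be replaced by a larger constant independent of $p$. It also shows that Theorem 3.1 does not extend to nondecreasing $F/f$.

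**Proposition 6.1.** *Let $s>2$. For all sufficiently large $p$ there is a scale mixture of two normal distributions, with $F/f$ nondecreasing, $F\ge cf$ and $\sigma^2<sc$, for which the Bayes estimator under*

$$\pi(\theta)=1+(2\sqrt p/\|\theta\|)^{p-2}$$

*is not minimax.*

*Proof.* Choose $\omega\in(0,1)$ with $1+1/\omega<s$. For $0<q<1$, let

$$Z\sim(1-q)\,\mathcal N(0,\omega qI_p)+q\,\mathcal N(0,I_p).$$

The ratio $F(t)/f(t)$ is the conditional mean of the component variance given $R^2=t$. It is nondecreasing and at least $c=\omega q$. Also $\sigma^2\le(1+\omega)q<sc$.

Fix $p\ge6$ and $\|\theta\|=a=2\sqrt p$. Let $G$ be the $\chi^2_p$ distribution function, and let $m_v$ be the marginal under $\mathcal N(0,vI_p)$ errors. Newton's theorem gives $\nabla m_v(x)=G(\|x\|^2/v)\nabla\pi(x)$. Hence $g=qh_q$, where

$$h_q(x)=\frac{(1-q)\,\omega\,G(\|x\|^2/(\omega q))+G(\|x\|^2)}{(1-q)\,m_{\omega q}(x)+q\,m_1(x)}\,\nabla\pi(x).$$

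As $q\to0$, $h_q$ converges in $C^1$, on compact sets avoiding the origin, to

$$h(x)=\{\omega+G(\|x\|^2)\}\nabla\log\pi(x).$$

Lemma 2.1, after rescaling, gives $\|g(x)\|\le(p-2)\sigma^2/\|x\|$, and so $\|h_q(x)\|\le2p/\|x\|$.

With $Y\sim\mathcal N(0,I_p)$,

$$\begin{aligned}\frac{D(\theta)}{q^2}={}&(1-q)E\|h_q(\theta+\sqrt{\omega q}\,Y)\|^2+qE\|h_q(\theta+Y)\|^2\\&+2(1-q)\sqrt{\omega/q}\;E[Y\cdot h_q(\theta+\sqrt{\omega q}\,Y)]+2E[Y\cdot h_q(\theta+Y)].\end{aligned}$$

Since $\|x\|^{-4}$ is superharmonic, $E\|\theta+\sqrt v\,Y\|^{-4}\le a^{-4}$ for every $v$. This supplies the uniform integrability needed to let $q\to0$ in the first, second and fourth terms.

In the third term, the event $\sqrt{\omega q}\,\|Y\|>a/2$ contributes $o(1)$, by the Cauchy–Schwarz inequality and the normal tail bound. On its complement we may subtract $h_q(\theta)$, by symmetry, and then use the $C^1$ convergence. Altogether,

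$$\lim_{q\to0}\frac{D(\theta)}{q^2}=\|h(\theta)\|^2+2\omega\operatorname{div}h(\theta)+2E[Y\cdot h(\theta+Y)].\tag{6.1}$$

At $\theta$ we have $-\Delta\log\pi=\|\nabla\log\pi\|^2=(p-2)^2/(16p)$. As $p\to\infty$, the first two terms of (6.1) therefore sum to

$$\{G(4p)^2-\omega^2\}\frac{(p-2)^2}{16p}-2\omega(p-2)G'(4p)=\frac{1-\omega^2}{16}\,p+o(p).$$

For the last term, $\|h(x)\|\le2p\,w(x)/\|x\|$, where $w(x)=\min\{1,(a/\|x\|)^{p-2}\}$. Hölder's inequality gives

$$|E[Y\cdot h(\theta+Y)]|\le\frac{2p\sqrt p}{a}\{Ew(\theta+Y)^4\}^{1/4}=o(p),$$

because $\|\theta+Y\|^2/a^2\to5/4$ in probability. Thus (6.1) is positive for large $p$, and then $D(\theta)>0$ for small $q$. □

## 7. Concluding remarks

When $F/f$ is nonincreasing, Stein's condition $\Delta\pi\le0$ gives minimaxity for spherically symmetric priors, with no further link between the prior and the sampling density. Propositions 5.1 and 6.1 show that this statement fails if either the symmetry or the condition on $F/f$ is removed. In the Berger class, superharmonicity of $\pi^{\sigma^2/c}$ can take the place of monotonicity.

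We do not claim that the exponent in (4.1) is optimal. Nor do we determine all the densities for which every spherical superharmonic prior gives a minimax estimator. Finally, superharmonic priors are improper, so our theorems do not include the proper Bayes minimax estimators found for normal mixtures in [5] and [10].

## Appendix A: Comparison inequalities

Throughout the Appendix, $\sigma=1$ and $F/f$ is nonincreasing. The first lemma compares $S_a$ with $B_a$.

**Lemma A.1.** *We have $S_a(r)\le B_a(r)$ for $r\ge a$. The function*

$$J_a(r)=\frac{rb_a(r)}p+S_a(r)-B_a(r)$$

*is nonnegative on $(0,\infty)$ and nondecreasing on $(0,a)$.*

*Proof.* The function $F(s^2)-f(s^2)$ equals $F(1-f/F)$ where $F>0$. It is therefore nonnegative and nonincreasing on some interval $(0,s_1)$, and nonpositive afterwards. As a function of $z$, with $s=\|z\|$, it has integral zero over $\mathbb R^p$. Its integral against any bounded nonincreasing function of $\|z\|$ is thus nonnegative. For $r\ge a$, the choice $s\mapsto P(\|y+sU\|\le r)$ gives $B_a(r)\ge S_a(r)$.

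Now define

$$H(s)=\frac p{s^p}\int_0^sv^{p-1}\{F(v^2)-f(v^2)\}\,dv.$$

By the preceding observation, $H\ge0$. We have $sH'=p(F-f-H)$. This is nonpositive on $(0,s_1)$, where $F-f$ lies below its average $H$. It is also nonpositive beyond $s_1$, where $F-f\le0\le H$. So $H$ is nonincreasing. Integration by parts gives

$$s^p\{H(s)-F(s^2)\}=\int_0^sv^{p-1}(v^2-p)f(v^2)\,dv\le0.$$

The inequality holds because the integrand changes sign from negative to positive and has total integral zero. Thus $H(s)\le F(s^2)$.

Since $\operatorname{div}(zH(\|z\|))=p(F-f)$, the divergence theorem gives

$$p\{B_a(r)-S_a(r)\}=\int_{\|x\|=r}H(\|x-y\|)\Big(r-\frac{y\cdot x}r\Big)dA(x).$$

With $w(s)=F(s^2)-H(s)\ge0$, it follows that

$$pJ_a(r)=r\int_{\|x\|=r}w(\|x-y\|)\,dA(x)+\int_{\|x\|=r}H(\|x-y\|)\,\frac{y\cdot x}r\,dA(x).\tag{A.1}$$

The case $a=0$ is now clear, so let $a>0$. We show that both integrals are nonnegative, and nondecreasing in $r$ on $(0,a)$. Put

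$$\tau(s,r)=\frac{s^2+a^2-r^2}{2sa}.$$

For $r<a$, $\tau$ is positive and decreasing in $r$.

The first integral in (A.1) is continuous in $r$, and it is the density at $r$ of $\|y+z\|$ under the measure $w(\|z\|)\,dz$. Conditioning on $\|z\|$ shows that it equals

$$\int w(\|z\|)\,\frac{r}{a\|z\|}\,q_p(\tau(\|z\|,r))\,dz,$$

where $q_p(u)\propto(1-u^2)^{(p-3)/2}\mathbf 1_{\{|u|<1\}}$ is the density of a coordinate of $U$. As $p\ge3$, $q_p$ is nonincreasing on $(0,\infty)$. The claim for this integral follows.

In the second integral, $H$ is a positive mixture of indicators of intervals $(0,s)$. For such an indicator, the domain of integration is a spherical cap with axis $y$. The integral equals $a$ times the $(p-1)$-dimensional volume of the base of that cap. The base is a disc of radius $s(1-\tau(s,r)^2)_+^{1/2}$, which is nondecreasing in $r$ on $(0,a)$. □

The second lemma compares expectations under the laws of $Z$ and $Z^*$. For a constant radius $R$, Inequality (A.2) below is a case of a standard bound on ratios of modified Bessel functions; see Amos [1].

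**Lemma A.2.** *Let $\Psi\ge0$ be continuous on $\mathbb R^p$, with $\Delta\Psi\le2p\Psi$ in the sense of distributions. Then, for every $y$,*

$$E\Psi(y+Z)\le2E\Psi(y+Z^*)<\infty.$$

*Proof.* Let $I(s)=E\exp(\sqrt{2p}\,sU_1)=\sum_{k\ge0}i_ks^{2k}$. The function $I(\|z\|)$ solves $\Delta I=2pI$, so

$$(2k+2)(2k+p)\,i_{k+1}=2p\,i_k.$$

We first show that

$$\zeta:=\frac{EI(\|Z^*\|)}{EI(R)}\ge\frac12.\tag{A.2}$$

The numbers $w_k=i_kER^{2k}/EI(R)$ are positive and sum to one. By (2.1) and the recursion,

$$\zeta=\frac1{EI(R)}\sum_k\frac{i_kER^{2k+2}}{2k+p}=\frac1p\sum_kkw_k.$$

On the other hand, $ER^{2k+2}\ge pER^{2k}$. Jensen's inequality then gives

$$\zeta\ge\sum_kw_k\frac p{2k+p}\ge\frac1{2\zeta+1},$$

which implies (A.2).

Let $h(s)=E\Psi(y+sU)$. If $\Psi$ is smooth, then $(s^{p-1}h')'\le2ps^{p-1}h$. Hence $s^{p-1}(h'I-hI')$ is nonincreasing and vanishes at $0$, so $h/I$ is nonincreasing. By mollification this conclusion holds without smoothness. In particular $h\le\Psi(y)I$, and both expectations in the lemma are finite.

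The function $f(s^2)-2F(s^2)$ is nonpositive on some interval $(0,s_2)$ and nonnegative afterwards. If $s_2=\infty$ there is nothing more to prove. Otherwise, by (A.2),

$$\int(f-2F)(\|z\|^2)\,h(\|z\|)\,dz\le\frac{h(s_2)}{I(s_2)}\int(f-2F)(\|z\|^2)\,I(\|z\|)\,dz\le0.\qquad\square$$

The last lemma combines the first two. It was used in Step 3 of the proof of Theorem 3.1.

**Lemma A.3.** *Let $\rho>0$, and let $\Psi$ be a positive $C^1$ function on $[\rho,\infty)$ with $\Psi(\rho)=1$. Suppose that $\lambda=r\Psi'/\Psi$ is locally Lipschitz and satisfies*

$$2-p-p\xi\le\lambda\le p\xi,\qquad r\lambda'\le2p\xi.\tag{A.3}$$

*Then, for every $a\ge0$,*

$$\int_\rho^\infty\Psi\,(dS_a-2\,dB_a)\le\Big(1+\frac2p\Big)\frac{\rho\,b_a(\rho)}{p\,\xi(\rho)}.\tag{A.4}$$

*Proof.* We omit the subscript $a$.

*Case $\rho\ge a$.* On $[\rho,\infty)$, Lemma A.1 gives $0\le B-S\le rb/p$, and (A.3) gives $\Psi'\le p\Psi/r$. In particular $\Psi$ grows at most polynomially, so integration by parts produces no term at infinity:

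$$\int_\rho^\infty\Psi\,(dS-dB)=(B-S)(\rho)+\int_\rho^\infty(B-S)\Psi'\,dr\le\frac{\rho b(\rho)}p+\int_\rho^\infty\Psi\,dB.$$

This implies (A.4).

*Case $\rho<a$.* Extend $\Psi$ continuously to $[0,\rho]$ by requiring $\lambda=p\xi$ there. The extension is increasing, is proportional to $e^{r^2/2}$ on $[0,\min(\rho,\sqrt p)]$, and satisfies (A.3).

The convex function $\lambda\mapsto\lambda(\lambda+p-2)$ takes the value $p\xi(p\xi+p-2)$ at both ends of the interval in (A.3). Away from $r=\rho$, the radial function $\Psi(\|x\|)$ therefore satisfies

$$\frac{r^2\Delta\Psi}\Psi=\lambda(\lambda+p-2)+r\lambda'\le p^2\xi(1+\xi)\le2pr^2.$$

At $r=\rho$ its radial derivative can only jump downward. Hence $\Delta\Psi\le2p\Psi$ in the sense of distributions, and Lemma A.2 gives

$$\int_\rho^\infty\Psi\,(dS-2\,dB)\le\int_0^\rho\Psi\,(2\,dB-dS).$$

Integrate by parts, and use $B-S=rb/p-J$ and $r\Psi'=p\xi\Psi$. The right-hand side becomes

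$$\frac{\rho b(\rho)}p-J(\rho)+\int_0^\rho J\Psi'\,dr+\int_0^\rho(1-\xi)\Psi b\,dr.\tag{A.5}$$

By Lemma A.1, $0\le J\le J(\rho)$ on $(0,\rho)$. Also $\Psi'\ge0$ there, and $\int_0^\rho\Psi'\,dr\le1$. The two middle terms of (A.5) thus have a nonpositive sum.

For the last term, put $\rho_1=\min(\rho,\sqrt p)$. Lemma 2.3(i) gives $b(r)\le b(\rho)\,r/\rho$ for $r\le\rho$. We also have $\Psi(r)\le e^{(r^2-\rho_1^2)/2}$ for $r\le\rho_1$. Substituting $v=(\rho_1^2-r^2)/2$,

$$\int_0^\rho(1-\xi)\Psi b\,dr\le\frac{b(\rho)}\rho\int_0^\infty\Big(1-\xi(\rho)+\frac{2v}p\Big)e^{-v}\,dv=\frac{b(\rho)}\rho\Big(1-\xi(\rho)+\frac2p\Big).$$

If $\rho^2\le p$, then (A.5) is at most $(1+2/p)\,b(\rho)/\rho$. If $\rho^2\ge p$, it is at most

$$\Big(1+\frac2{\rho^2}\Big)\frac{\rho b(\rho)}p\le\Big(1+\frac2p\Big)\frac{\rho b(\rho)}p.$$

These are the two forms of (A.4). □
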